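\documentclass[paper=letter,abstracton,DIV=10]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate,1]{label=\arabic*),leftmargin=*,itemsep=0mm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\T}{^{\top}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\operatorname{N}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dist}{\operatorname{dist}}
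\newcommand{\sd}{\operatorname{sd}}

\title{From Single-Index to General Integrands: Metric Entropy and the Worst-Case Cost of Gaussian Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-index importance sampling changes the law of one linear combination of the inputs and is meant for integrands that depend mainly on that combination. For Gaussian inputs, we show that drawing the index at random extends it to large classes of integrands with no such structure. Let $K$ be compact and convex. If a mixture of mean shifts from $K$ has relative second moment at most $V$ for all single-index integrands $\exp(\theta\T x)$, $\theta\in K$, then it has relative second moment at most $V^C$ for all integrands whose logarithm is Lipschitz with gradient in $K$. The constant $C$ is absolute. We then determine the worst-case number of function evaluations needed for monotone events of probability at least $p$, for every Gaussian vector with nonnegative correlations. Up to a power of $\log(1/p)$ it is $\exp(\Theta(\Lambda))$, where $\Lambda$ is a metric entropy functional of the indices with nonnegative weights. One fixed sampler attains the upper bound, and the lower bound holds for all adaptive algorithms. For Brownian motion at $h$ equally spaced dates, with $h$ large and $\log h\le\log(1/p)\le h$, the exponent has order $(\log(1/p))^{1/3}(\log h)^{2/3}$.
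\end{abstract}
\minisec{Keywords}
Single-index model, importance sampling, rare events, metric entropy, query complexity, Gaussian copula

\section{Introduction}

A basic task in finance and reliability is to estimate $\mu=\E(\Psi(X))$, where $X$ is a high-dimensional standard normal vector and $\Psi\ge0$ is concentrated on a rare event. For an event of probability $p$, plain Monte Carlo (MC) needs of the order of $1/p$ evaluations of $\Psi$. Importance sampling (IS) can need far fewer, but its weights tend to degenerate as the dimension grows; see \citet{AB03}.

Proposal distributions with a proof of efficiency are usually built for one integrand. \citet{GHS99} shift the mean to price path-dependent options, and \citet{GL05} do so for credit portfolios. A single shift can fail if the event has several ways to occur \citep{GW97}, so \citet{SB90} and \citet{GKS08} mix shifts over dominating points. For black-box integrands, \citet{DM21} obtain logarithmic efficiency for asymptotically homogeneous losses in fixed dimension. \citet{Ar21} assume that the event is monotone and efficiently estimate upper and lower bounds on its probability.

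\citet{HHLT21} look for a method that is widely applicable and robust to the dimension. Their single-index IS (SIS) draws an index such as $T=\beta\T X$ from a new density and leaves the law of $X\mid T$ unchanged. They find the optimal density, estimate it and $\beta$ in a calibration stage, and obtain large gains when $\Psi(X)$ is nearly a function of $T$. They leave other low-dimensional structures to future work. This raises two questions. Which structure decides whether a class of high-dimensional integrands can be simulated efficiently? And how much is lost by sampling along one index at a time?

We answer both questions in the worst-case sense, for classes defined by the directions in which the integrand may grow. Our first result, Theorem~\ref{thm:transfer}, concerns the integrands with $\nabla\log\Psi$ in a compact convex set $K$. For every mixture of mean shifts from $K$,
\[
\text{worst relative second moment in the class}\ \le\ \Big(\text{worst among the }e^{\theta\T x},\ \theta\in K\Big)^{C}
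\]
with an absolute constant $C$. In this sense the single-index members are the hardest ones, although the class is nonparametric and the dimension is arbitrary.

Our second result concerns events that are increasing in a Gaussian vector $Y\sim\N_h(0,\Sigma)$. Examples are large credit losses and large payoffs of basket, Asian and lookback calls. Call $w\T Y$ a \emph{positive index} if $w\ge0$ and its variance is one. Let $N_\Sigma(\eps)$ be the smallest number of positive indices such that every positive index has correlation at least $1-\eps$ with one of them, and put
\begin{align}\label{eq:Lambda}
\Lambda(\Sigma,p)=\inf_{\eps>0}\big\{\log N_\Sigma(\eps)+\eps\log(1/p)\big\}.
\end{align}
Let $n^*(\Sigma,p)$ be the number of evaluations of the loss function that the best adaptive algorithm needs, in the worst case, to estimate the probability of an increasing event to fixed relative accuracy, given that this probability is at least $p$. For every $\Sigma$ with nonnegative entries and every $p\le0.01$, we prove
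\begin{align}\label{eq:main}
\tfrac18e^{\Lambda(\Sigma,p)/16}-\tfrac12\ \le\ n^*(\Sigma,p)\ \le\ \big(\log(1/p)\,e^{\Lambda(\Sigma,p)}\big)^{C}.
\end{align}
The upper bound is attained by SIS with a randomly drawn index, and the sampler does not depend on the event. No smoothness, convexity or single-index fit is assumed.

The upper bounds and their relation to earlier work are in Section~\ref{sec:var}. Section~\ref{sec:cal} contains the lower bounds. They show that, under nonnegative correlations, a calibration stage improves the worst case at most polynomially, up to a power of $\log(1/p)$. For arbitrary $\Sigma$ we obtain a quasi-polynomial version of this statement. Section~\ref{sec:ex} treats path-dependent payoffs and credit portfolios under normal and $t$-copulas, and Section~\ref{sec:concl} discusses what remains open. All proofs are in the appendix.

\section{Variance analysis for SIS with a random index}\label{sec:var}

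\subsection{Notations and definitions}

Let $X\sim\N_d(0,I_d)$, with law $\gamma$ and density $\varphi_d$. We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the univariate normal density, distribution function and tail. The Euclidean norm is $|\cdot|$ and $B$ is its closed unit ball. The letters $c$ and $C$ denote positive absolute constants whose values may change.

Given a proposal density $g>0$ and independent $X_1,\dots,X_n\sim g$, the IS estimator is $\hat\mu_n=(1/n)\sum_i\Psi(X_i)\varphi_d(X_i)/g(X_i)$. It is unbiased, and its variance is $\mu^2(V(\Psi,g)-1)/n$, where
\[
V(\Psi,g)=\frac1{\mu^2}\int\frac{\Psi^2\varphi_d^2}{g}\;\rd x
\]
is the \emph{relative second moment}.

Let $K\subset\IR^d$ be nonempty, compact and convex. We define
\[
\cG(K)=\{e^u:\ u:\IR^d\to\IR\text{ is Lipschitz and }\nabla u\in K\text{ almost everywhere}\}.
\]
This class contains the single-index integrands $\Psi_\theta(x)=\exp(\theta\T x-|\theta|^2/2)$, $\theta\in K$. We compare the two worst cases
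\[
V_{\mathrm{SI}}(K,g)=\sup_{\theta\in K}V(\Psi_\theta,g)\quad\text{and}\quad V_{\mathrm{all}}(K,g)=\sup_{\Psi\in\cG(K)}V(\Psi,g).
\]
A \emph{shift mixture over $K$} is a density $g(x)=\int_K\varphi_d(x-\theta)\,\nu(\rd\theta)$, where $\nu$ is a probability measure. A mean shift is a special case of SIS \citep[Section~2.3]{HHLT21}, so sampling from a shift mixture amounts to SIS with a random index.

Finally, let $N(K,r)$ be the smallest number of closed balls of radius $r$ with centers in $K$ that cover $K$, and let
\[
\Lambda(K)=\inf_{r>0}\{\log N(K,r)+r^2\}.
\]

\subsection{From single-index to general integrands}

The first theorem reduces the variance analysis of the whole class to that of its single-index members.

\begin{theorem}[Single-index integrands are the hardest]\label{thm:transfer}
Let $d\ge1$ and let $K\subset\IR^d$ be nonempty, compact and convex. Every shift mixture $g$ over $K$ satisfies
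\begin{align}\label{eq:transfer}
V_{\mathrm{all}}(K,g)\le e^{C\Lambda(K)}\,V_{\mathrm{SI}}(K,g)
\quad\text{and}\quad
V_{\mathrm{all}}(K,g)\le V_{\mathrm{SI}}(K,g)^C.
\end{align}
Moreover,
\begin{align}\label{eq:minimax}
e^{c\Lambda(K)}\le\inf_gV_{\mathrm{SI}}(K,g)\le\inf_gV_{\mathrm{all}}(K,g)\le e^{C\Lambda(K)},
\end{align}
whether the infima run over all proposal densities or only over finite shift mixtures over $K$.
\end{theorem}

\begin{remark}\label{rem:transfer}\mbox{}
\begin{enumerate}
\item Approximate multi-index models are a special case. Suppose that $K$ lies within distance $\delta$ of a $k$-dimensional ball of radius $\rho$. The usual volume bound gives $\Lambda(K)\le k\log(1+2\rho)+4(1+\delta)^2$, whatever $d$ is. The theorem also covers sets that are close to no low-dimensional subspace, such as simplices.
\item Let $w(K)=\E(\max_{\theta\in K}\theta\T X)$ be the Gaussian width. Sudakov's inequality $\log N(K,r)\le Cw(K)^2/r^2$ gives $\Lambda(K)\le Cw(K)$. There is no converse: the unit ball has $\Lambda(B)\le1$ and width of order $\sqrt d$. By \eqref{eq:minimax}, the width therefore does not determine the cost of IS.
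\end{enumerate}
\end{remark}

\subsection{Monotone rare events}

Let $Y=AX$ for a nonzero matrix $A\in\IR^{h\times d}$, and let $\Sigma=AA\T$. We call $\Psi$ \emph{increasing} if $\Psi(x)=\psi(Ax)$ for a Borel function $\psi:\IR^h\to[0,1]$ that is nondecreasing in each coordinate. Since quantile functions are nondecreasing, this covers a Gaussian copula with any marginal distributions. The positive indices are the variables $\beta\T X$ with $\beta$ in
\[
\mathcal{P}=\{A\T w:\ w\ge0,\ |A\T w|=1\}.
\]
A finite set $\cB\subset\mathcal{P}$ is an \emph{$\eps$-cover} if every $\beta\in\mathcal{P}$ satisfies $\beta\T\beta'\ge1-\eps$ for some $\beta'\in\cB$. The smallest size of an $\eps$-cover is the number $N_\Sigma(\eps)$ in \eqref{eq:Lambda}. From now on,
\[
0<p\le0.01,\qquad \lambda=\log(1/p),\qquad R=\lceil104\sqrt\lambda\,\rceil.
\]

\begin{algorithm}[SIS with a random index (RSIS)]\label{alg}
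Given an $\eps$-cover $\cB$ and $p$, one replication is generated as follows.
\begin{enumerate}
\item Draw $\beta$ uniformly from $\cB$ and, independently, $t$ uniformly from $\{0,\dots,R\}$.
\item Draw $T\sim\N(t,1)$, and draw $X$ from its original law given $\beta\T X=T$.
\item Return $\Psi(X)\varphi_d(X)/g(X)$, where
\[
g(x)=\frac1{(R+1)|\cB|}\sum_{\beta'\in\cB}\sum_{t'=0}^R\varphi_d(x-t'\beta').
\]
\end{enumerate}
\end{algorithm}

The weight uses the full mixture density, as in \citet{OZ00}. To allow for negative correlations, let $M\in[1,\infty]$ be the smallest constant such that the standard deviations satisfy
\[
\sd(v\T Y)\le M\sd(w\T Y)\quad\text{whenever }0\le v\le w,
\]
with $M=\infty$ if there is no such finite constant. Thus $M$ measures how well a long position can be hedged by further long positions. We have $M=1$ if all correlations are nonnegative, and $M<\infty$ if $\Sigma$ is nonsingular.

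\begin{theorem}[One sampler for all increasing integrands]\label{thm:mono}
Suppose that $M<\infty$, and let $g$ be the RSIS density for an $\eps$-cover $\cB$. Every increasing $\Psi$ with values in $[0,1]$ and mean $\mu\ge p$ satisfies
\begin{align}\label{eq:mono}
\log V(\Psi,g)\le C\big((1+\log M)\log(2|\cB|)+\eps\lambda+\log\lambda\big).
\end{align}
In particular, if all correlations are nonnegative, there is a cover, depending only on $A$ and $p$, for which
\begin{align}\label{eq:mono2}
V(\Psi,g)\le\big(\lambda\,e^{\Lambda(\Sigma,p)}\big)^C\quad\text{for all such }\Psi.
\end{align}
\end{theorem}

\begin{remark}\label{rem:mono}\mbox{}
\begin{enumerate}
\item The components with $t=0$ give $g\ge\varphi_d/(R+1)$. Hence $V(\Psi,g)\le(R+1)/p$ for these integrands, even if $M=\infty$.\label{item:trivial}
\item The indicator of a rare event $E$ belongs to no class $\cG(K)$. The proof bounds it by $\exp(-R\dist(x,E))$ and must show that this does not inflate the mean too much. This step is needed because an increasing event can be much smaller than its neighborhoods. Lemma~\ref{lem:dom} controls the inflation with no dependence on $d$ or $h$.
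\end{enumerate}
\end{remark}

\subsection{Connection to other IS techniques and structure theorems}

The part of \eqref{eq:minimax} that concerns $V_{\mathrm{SI}}$ is classical in spirit. It asks for one density that is close to all $\N_d(\theta,I_d)$, $\theta\in K$, which is the problem of universal coding. The functional $\Lambda(K)$ comes from that theory; see \citet{YB99} and, for the Gaussian location model, \citet{Mo23}. Our contribution is the passage from this parametric family to all of $\cG(K)$ and to increasing events.

Measures $e^u\,\rd\gamma$ with a small set of gradients have been studied in the theory of nonlinear large deviations, initiated on the discrete cube by \citet{CD16}. In Gaussian space, \citet{El18} and \citet{EL19} measure the gradient set by its Gaussian width. Their results lead to approximation by mixtures of translated Gaussians in transportation distance. \citet{Au19} proves a structure theorem on product spaces using covering numbers in the uniform norm, again in transportation distance. Such approximations do not control likelihood ratios. Theorem~\ref{thm:transfer} does control them, with one mixture for the whole class and with an exponent of the right order for every $K$.

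The proof of Theorem~\ref{thm:transfer} uses two known tools. One is the drift of \citet{Fo85}; see \citet{Le13}, and see \citet{El18} for the use of stochastic control with small gradient sets. The other is the duality of metric entropy of \citet{AMS04}.

In the IS literature, the mixtures of \citet{SB90} and \citet{GKS08} are computed from the event. So is the proposal of \citet{WKT26}, which has a nonasymptotic guarantee in high dimension. \citet{BM26} optimize one proposal for several given integrands. RSIS shares with the sampler of \citet{DM21} that it needs no analysis of the event. It is restricted to Gaussian inputs, but its guarantee is uniform in the event and in the dimension. Under the monotonicity assumption used by \citet{Ar21}, it estimates the probability itself without bias.

\section{What a calibration stage can achieve}\label{sec:cal}

RSIS makes no pilot runs, so it is natural to ask whether learning from the integrand would do much better. By an \emph{algorithm} we mean any randomized procedure that evaluates an unknown function at no more than $n$ adaptively chosen points and returns an estimate $\hat\mu$. It \emph{succeeds} if $|\hat\mu-\mu|\le\mu/4$ with probability at least $3/4$. By Chebyshev's inequality, IS succeeds once $n\ge64V(\Psi,g)$.

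Let $n^*(K)$ be the smallest $n$ for which some algorithm, evaluating $\Psi$, succeeds for every $\Psi\in\cG(K)$. Let $n^*(\Sigma,p)$ be the smallest $n$ for which some algorithm succeeds for $\mu=\P(S(Y)>0)$ whenever $S:\IR^h\to\IR$ is continuous and nondecreasing in each coordinate and $\mu\ge p$. Here the algorithm sees the values of $S$, not only their signs. The model thus includes index estimation from pilot runs, stratification, quasi-MC, the cross-entropy method and splitting.

\begin{theorem}[Lower bounds for adaptive algorithms]\label{thm:lower}
For every nonempty compact convex $K$,
\begin{align}\label{eq:lowK}
n^*(K)\ge\tfrac18e^{\Lambda(K)/32}-\tfrac12.
\end{align}
For every covariance matrix $\Sigma\ne0$ and every $p\le0.01$,
\begin{align}\label{eq:lowS}
n^*(\Sigma,p)\ge\tfrac18e^{\Lambda(\Sigma,p)/16}-\tfrac12
\quad\text{and}\quad
n^*(\Sigma,p)+1\ge c\min(M,1/p)^{1/2}.
\end{align}
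\end{theorem}

The second bound in \eqref{eq:lowS} shows that some dependence on $M$ is necessary in Theorem~\ref{thm:mono}. Combining the two theorems gives the following comparison.

\begin{corollary}[Near-optimality of RSIS]\label{cor}
Let $p\le0.01$. Run RSIS with a smallest $\eps$-cover, where $\eps$ comes within $1$ of the infimum in \eqref{eq:Lambda}. Let $\bar V$ be its worst relative second moment over increasing $\Psi$ with values in $[0,1]$ and $\mu\ge p$, and write $n^*=n^*(\Sigma,p)$.
\begin{enumerate}
\item If all correlations are nonnegative, then \eqref{eq:main} holds and $\bar V\le(\lambda(n^*+1))^C$.
\item For every $\Sigma\neq0$, we have $\bar V\le\lambda^C\exp(C\log^2(n^*+2))$.
\item Along a sequence of pairs $(\Sigma,p)$ with nonnegative correlations, arbitrary dimensions and $p\to0$, the following are equivalent:
(a) $n^*\le p^{-o(1)}$; (b) $\bar V\le p^{-o(1)}$, that is, RSIS is uniformly logarithmically efficient; (c) $\log N_\Sigma(\delta)=o(\log(1/p))$ for every fixed $\delta>0$.
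\end{enumerate}
\end{corollary}

\begin{remark}
These are statements about the worst case. For a particular integrand with a good single-index fit, calibrated SIS can be much better than RSIS.
\end{remark}

\section{Examples}\label{sec:ex}

Applying the results requires only a covering estimate for the positive indices. We carry this out for path-dependent payoffs and for the two credit models considered by \citet{HHLT21}.

\subsection{Path-dependent payoffs}

Let $Y_k=X_1+\dots+X_k$ for $k=1,\dots,h$. Up to scale, this is Brownian motion at $h$ equally spaced dates. In the Black--Scholes model, the payoffs of fixed-strike Asian calls, fixed-strike lookback calls and up-and-in calls are nondecreasing in $Y$.

\begin{proposition}[Cube-root law]\label{prop:bm}
There is an absolute constant $h_0$ such that, for $h\ge h_0$ and $\log h\le\lambda\le h$,
\[
c\,\lambda^{1/3}(\log h)^{2/3}\le\Lambda(\Sigma,p)\le C\,\lambda^{1/3}(\log h)^{2/3}.
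\]
In this range, both $\log n^*(\Sigma,p)$ and $\log\bar V$ have order $(\log(1/p))^{1/3}(\log h)^{2/3}$.
\end{proposition}

The set $\sqrt\lambda\,\mathcal{P}$ has Gaussian width of order $\sqrt{\lambda\log h}$ here; see the computation for the monotone cone in \citet{ALMT14}. A bound in terms of the width would therefore give the wrong power of $\log(1/p)$.

\subsection{Loss distribution of a credit portfolio}

In the normal copula model of \citet{GL05}, the loss is $L=\sum_{k=1}^hc_k\I_{\{Y_k>x_k\}}$ with exposures $c_k\ge0$ and standard normal latent variables $Y_k$. The vector $X$ collects the systematic and the idiosyncratic factors. The event $\{L>l\}$ is increasing, and nonnegative factor loadings give $M=1$.

\begin{proposition}[Uniformly positive correlations]\label{prop:credit}
Let $h\ge2$, and let $\Sigma$ be a correlation matrix with all entries at least $\rho>0$. For each $m\ge1$, the normalized sums of $m$ rows of $A$, with repetitions allowed, form a $1/(\rho m)$-cover of size at most $h^m$. Consequently,
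\[
\Lambda(\Sigma,p)\le3\sqrt{\lambda\log h/\rho}.
\]
\end{proposition}

Each index in this cover is a normalized sum of the latent variables of $m$ obligors. For fixed $\rho$, RSIS is logarithmically efficient whenever $\log h=o(\log(1/p))$. This holds uniformly over the number of factors, the exposures, the default probabilities and the loss levels with $\P(L>l)\ge p$.

\subsection{Tail probabilities under a $t$-copula}

Now let $L=\sum_kc_k\I_{\{\sqrt WY_k>x_k\}}$, where the shock $W>0$ is independent of $X$. An inverse gamma shock gives the $t$-copula. If all default probabilities are at most $1/2$, then $x_k\ge0$ and $L$ is nondecreasing in $W$ as well as in $Y$. Write $W=F_W^{\leftarrow}(1-U)$ with $U$ uniform on $(0,1)$.

\begin{proposition}[Normal variance mixtures]\label{prop:t}
Let $\Psi(w,x)\in[0,1]$ be measurable, nondecreasing in $w$ and, for each $w$, increasing in $x$ in the sense of Section~\ref{sec:var}. Suppose that $\E(\Psi(W,X))\ge p$. Draw $X$ by RSIS as in Corollary~\ref{cor} and, independently, draw $U$ from the density $1/((1+\lambda)\max(u,p))$ on $(0,1)$. The resulting IS estimator has relative second moment at most $4(1+\lambda)\bar V$.
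\end{proposition}

The bound does not depend on the law of $W$, so it is uniform in the degrees of freedom.

\section{Concluding Remarks}\label{sec:concl}

For the Gaussian classes studied here, the worst-case cost of simulation is governed by the number of essentially different indices that the class contains. If the logarithmic gradient is confined to a convex set, or if the event is increasing in nonnegatively correlated variables, sampling along one random index attains the optimal exponent up to an absolute constant factor. In the second case there is also a power of $\log(1/p)$.

The results have three limitations. First, the constants are large and have not been optimized, so we claim no practical gain at moderate $p$ and report no experiments. Second, we count function evaluations. One RSIS weight costs $O(|\cB|(d+R))$ operations, but we give no efficient construction of a near-minimal cover for general $\Sigma$. Third, with strongly negative correlations the upper bound involves the product of $\Lambda$ and $\log M$, whereas the lower bound involves their maximum. The exact order in that case remains open.

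\appendix
\section*{Appendix}

The proof of Theorem~\ref{thm:transfer} uses two lemmas. The first is a standard consequence of F\"ollmer's construction.

\begin{lemma}\label{lem:coupling}
Let $\Psi\in\cG(K)$ and $\pi=\Psi\varphi_d/\mu$. There are random vectors $Z\sim\N_d(0,I_d)$ and $U\in K$, in general dependent, such that $Z+U$ has density $\pi$.
\end{lemma}

\begin{proof}
Write $\Psi=e^u$, and let $(\xi_t)_{0\le t\le1}$ be a standard Brownian motion in $\IR^d$. The function $H(t,x)=\E(\Psi(x+\xi_{1-t}))$ is positive and continuous, and it is smooth for $t<1$ with $\nabla H(t,x)=\E((\Psi\nabla u)(x+\xi_{1-t}))$. Thus $v_t=\nabla\log H(t,\xi_t)$ is a weighted average of gradients of $u$ and lies in $K$.

By It\^o's formula, $H(t,\xi_t)/\mu$ is the stochastic exponential of $\int_0^tv_s\T\rd\xi_s$. This extends to $t=1$ because $v$ is bounded. Under the measure with density $\Psi(\xi_1)/\mu$, the vector $\xi_1$ has density $\pi$, and $\xi_t-\int_0^tv_s\,\rd s$ is a Brownian motion by Girsanov's theorem. Take $U=\int_0^1v_s\,\rd s\in K$ and $Z=\xi_1-U$.
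\end{proof}

We use the main theorem of \citet{AMS04} in the following form. There are absolute constants $a,b>0$ such that, in every dimension, if an origin-symmetric convex body $Q$ can be covered by $m$ translates of $B$, then $B$ can be covered by at most $m^b$ translates of $aQ^\circ$. Here $Q^\circ=\{x:x\T y\le1\text{ for all }y\in Q\}$. Define the seminorm
\[
\|x\|_K=\max_{\theta,\theta'\in K}(\theta-\theta')\T x.
\]

\begin{lemma}\label{lem:dual}
For every $r>0$ there is a set $F\subset K$ with $|F|\le N(K,r)^{1+2b}$ such that every $\theta\in K$ satisfies $\|\theta-\theta'\|_K\le6ar^2$ for some $\theta'\in F$.
\end{lemma}

\begin{proof}
Put $N=N(K,r)$. The symmetric convex body $Q=(K-K+rB)/(3r)$ is covered by $N^2$ unit balls. Hence $rB$ is covered by at most $N^{2b}$ translates of $arQ^\circ$. Since $\|x\|_K\le3r$ on $Q^\circ$, each translate has $\|\cdot\|_K$-diameter at most $6ar^2$. So $K$ is covered by at most $N^{1+2b}$ sets of that diameter. Choose a point of $K$ in each set that meets $K$.
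\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
\emph{Step 1: the transfer inequality.} Let $g$ be a shift mixture over $K$ with mixing measure $\nu$. Let $\Psi=e^u\in\cG(K)$, $\pi=\Psi\varphi_d/\mu$ and
\[
\ell(x)=\log\frac{\pi(x)}{g(x)}=u(x)-\log\mu-\log\int_K\Psi_\theta(x)\,\nu(\rd\theta).
\]
The gradient of the last logarithm is an average of points of $K$. So $\ell$ is Lipschitz with $\nabla\ell\in K-K$ almost everywhere, and mollification gives
\[
|\ell(x)-\ell(x')|\le\|x-x'\|_K\quad\text{for all }x,x'.
\]
Take $Z,U$ from Lemma~\ref{lem:coupling}. Then $V=V(\Psi,g)=\int\pi^2/g=\E(e^{\ell(Z+U)})$, which is finite because $\ell$ is Lipschitz and $U$ is bounded. With $F$ from Lemma~\ref{lem:dual}, we have the pointwise bound
\[
e^{\ell(Z+U)}\le e^{6ar^2}\sum_{\theta\in F}e^{\ell(Z+\theta)},
\]
whose right-hand side does not involve $U$. By the Cauchy--Schwarz inequality,
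\[
\E\big(e^{\ell(Z+\theta)}\big)=\int\frac{\varphi_d(x-\theta)\pi(x)}{g(x)}\;\rd x\le\sqrt{V(\Psi_\theta,g)\,V}.
\]
Therefore $V\le e^{6ar^2}|F|\sqrt{V_{\mathrm{SI}}(K,g)\,V}$, and so
\[
V\le e^{12ar^2}N(K,r)^{2+4b}\,V_{\mathrm{SI}}(K,g).
\]
Optimizing over $r$ proves the first inequality in \eqref{eq:transfer}.

\emph{Step 2: a lower bound on $V_{\mathrm{SI}}$.} This is a standard testing argument. Let $g$ be any proposal density, and assume $\Lambda=\Lambda(K)>0$. Put $r^2=\Lambda/2$, so that $\log N(K,r)\ge\Lambda/2$. A maximal subset of $K$ with pairwise distances greater than $r$ provides the centers of a cover. Hence
\begin{align}\label{eq:pack}
K\text{ contains at least }e^{\Lambda/2}\text{ points with }|\theta_i-\theta_j|^2>\Lambda/2\text{ for }i\ne j.
\end{align}
Keep $m=\lfloor e^{\Lambda/16}\rfloor$ of them, and let $E_j$ be the set of points strictly closer to $\theta_j$ than to the others. Under $\N_d(\theta_j,I_d)$, the complement of $E_j$ has probability at most $m\bar\Phi(r/2)\le me^{-r^2/8}/2\le1/2$. The $E_j$ are disjoint, so one of them has $g$-mass at most $1/m$. For that $j$, the Cauchy--Schwarz inequality gives $1/4\le V(\Psi_{\theta_j},g)/m$. Thus $V_{\mathrm{SI}}(K,g)\ge e^{\Lambda/16}/8$.

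For bounded $\Lambda$, note that the diameter of $K$ is at least $\sqrt\Lambda$. For two points $\theta,\theta'$ that realize it, the shifted normal densities are at $L^1$ distance at least $2(2\Phi(\sqrt\Lambda/2)-1)$. Since $V(\Psi_\theta,g)-1\ge(\int|\varphi_d(\cdot-\theta)-g|)^2$, the triangle inequality gives $V_{\mathrm{SI}}(K,g)\ge1+(2\Phi(\sqrt\Lambda/2)-1)^2$.

The two estimates together give $V_{\mathrm{SI}}(K,g)\ge e^{c\Lambda}$, which is trivial if $\Lambda=0$. With Step~1, this proves the second inequality in \eqref{eq:transfer}.

\emph{Step 3: a good mixture.} Let $g$ be the uniform shift mixture over the centers of a smallest cover of radius $r$. Since $\int\varphi_d(x-\theta)^2/\varphi_d(x-\theta')\,\rd x=e^{|\theta-\theta'|^2}$, we have $V_{\mathrm{SI}}(K,g)\le N(K,r)e^{r^2}$. Step~1 now yields the upper bound in \eqref{eq:minimax}.
\end{proof}

We turn to increasing events. Define the mutually dual closed convex cones
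\[
\cC=\{x:Ax\ge0\},\qquad\cC^*=\{A\T w:w\ge0\},
\]
and put $D=\cC^*\cap B$. Write $x\preceq y$ if $y-x\in\cC$, and call $E$ an \emph{upper set} if $E+\cC\subset E$. If $\Pi$ is the projection onto $\cC^*$, then $x-\Pi x$ lies in the polar cone $-\cC$. Hence $x\preceq\Pi x$, and also $|\Pi x|\le|x|$. In the next two lemmas, $M<\infty$, $G=N(D,1/2)$ and $\kappa=8(1+\log M)$.

\begin{lemma}\label{lem:dom}
For every probability measure $\nu$ on $B$ there is a vector $y$ with $|y|\le26$ and $\nu(\{z:z\preceq y\})\ge G^{-\kappa}$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We show that every $x$ satisfies $x\preceq\zeta$ for some $\zeta\in\cC$ with $|\zeta|\le M|x|$. Let $|x|=1$. We need $\zeta\in MB$ with $A\zeta\ge(Ax)_+$. If there is none, separation gives $w\ge0$ with $w\T(Ax)_+>M|A\T w|$. Put $v_k=w_k\I_{\{(Ax)_k>0\}}$. Then $0\le v\le w$ and
\[
w\T(Ax)_+=v\T Ax\le|A\T v|\le M|A\T w|,
\]
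a contradiction.

\emph{Step 2.} For $z\in B$ we have $z\preceq\Pi z=\eta+z_1$, where $\eta$ is one of the $G$ centers covering $D$ and $|z_1|\le1/2$. Repeat this with $2z_1$ in place of $z$. After $j$ rounds, apply Step~1 to the remainder. For each $j\ge0$ this gives a set $\cY_j\subset2B$ with $|\cY_j|\le G^j$ such that
\begin{align}\label{eq:halving}
\text{each }z\in B\text{ satisfies }z\preceq\eta+\zeta\text{ for some }\eta\in\cY_j\text{ and }\zeta\in\cC,\ |\zeta|\le M2^{-j}.
\end{align}

\emph{Step 3.} Letting $j\to\infty$ in \eqref{eq:halving} would cost an unbounded factor. We avoid this by sharing the cost of each later round among many points. Define the closed sets
\[
F(y,t)=\{z:\ z\preceq y+\zeta\text{ for some }\zeta\in\cC\cap tB\}.
\]
By \eqref{eq:halving} with $j_0=\lceil\log_2M\rceil$, there is $y_0\in2B$ with $\nu(F(y_0,1))\ge G^{-j_0}$.

Suppose that $y_{n-1}$ has been chosen, and put $t=2^{1-n}$, $k=n^2$ and $j_n=\lceil\log_2(2kM)\rceil$. Take any $z_1,\dots,z_k\in F(y_{n-1},t)$, with corresponding $\zeta_1,\dots,\zeta_k\in\cC\cap tB$. Because the $\zeta_i$ lie in $\cC$, every $z_i$ satisfies
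\[
z_i\preceq y_{n-1}+\zeta_1+\dots+\zeta_k.
\]
Apply \eqref{eq:halving} to $(\zeta_1+\dots+\zeta_k)/(kt)\in B$. Since $ktM2^{-j_n}\le t/2$, there is one $\eta\in\cY_{j_n}$ such that all $k$ points lie in $F(y_{n-1}+kt\eta,t/2)$. Taking the product measure $\nu^{\otimes k}$ gives
\[
\nu(F(y_{n-1},t))^k\le\sum_{\eta\in\cY_{j_n}}\nu(F(y_{n-1}+kt\eta,t/2))^k.
\]
So there is $y_n$ with $|y_n-y_{n-1}|\le4n^22^{-n}$ and
\[
\nu(F(y_n,2^{-n}))\ge G^{-j_n/n^2}\,\nu(F(y_{n-1},2^{1-n})).
\]
The $y_n$ converge to a vector $y$ with $|y|\le2+4\sum_nn^22^{-n}=26$. Moreover,
\[
j_0+\sum_{n\ge1}\frac{j_n}{n^2}\le1+\log_2M+\sum_{n\ge1}\frac{2+\log_2M+2\log_2n}{n^2}\le\kappa.
\]
For every $\delta>0$, the set $y-\cC+\delta B$ contains $F(y_n,2^{-n})$ for large $n$, so it has measure at least $G^{-\kappa}$. Let $\delta\downarrow0$ and use that $\cC$ is closed.
\end{proof}

\begin{lemma}\label{lem:nbhd}
Every Borel upper set $E$ with $\gamma(E)\ge p$ satisfies $\E(e^{-R\dist(X,E)})\le2G^\kappa\gamma(E)$.
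\end{lemma}

\begin{proof}
Step~1 above shows that $\cC-\cC=\IR^d$, so $\cC$ has an interior point $\zeta$. The closure $\bar E$ satisfies $\bar E+s\zeta\subset E$ for $s>0$, and letting $s\downarrow0$ gives $\gamma(\bar E)=\gamma(E)$. We may therefore assume that $E$ is closed, and also that $\gamma(E)<1$.

Write $\gamma(E)=\bar\Phi(\tau)$, so that $\tau\le\sqrt{2\lambda}$. The Neyman--Pearson lemma and the hazard rate bound $\varphi(t)/\bar\Phi(t)\le t_++1$ give, for every vector $v$,
\begin{align}\label{eq:NP}
\gamma(E-v)\le\bar\Phi(\tau-|v|)\le\gamma(E)\,e^{(\sqrt{2\lambda}+1)|v|}\le\gamma(E)\,e^{2\sqrt\lambda|v|}.
\end{align}
The last step uses $\lambda\ge4$.

Fix $s>0$. For $x\in E+sB$, choose $z(x)\in B$ measurably such that $x+sz(x)\in E$, for instance from the lexicographically smallest nearest point. Apply Lemma~\ref{lem:dom} to the law of $z(X)$ given $X\in E+sB$. If $z(x)\preceq y$, then $x+sy\in E$. With \eqref{eq:NP} this yields
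\[
\gamma(E+sB)\le G^\kappa\gamma(E-sy)\le G^\kappa\gamma(E)\,e^{52\sqrt\lambda s}\le G^\kappa\gamma(E)\,e^{Rs/2}.
\]
Insert this into $\E(e^{-R\dist(X,E)})=\int_0^\infty Re^{-Rs}\gamma(E+sB)\,\rd s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
If $\eps>1/32$, then \eqref{eq:mono} follows from $V(\Psi,g)\le(R+1)/p\le(R+1)e^{32\eps\lambda}$. So let $\eps\le1/32$. Every $\beta\in\mathcal{P}$ is within distance $\sqrt{2\eps}\le1/4$ of $\cB$. The points $\beta'/4$ and $3\beta'/4$, $\beta'\in\cB$, therefore cover $D$ with radius $1/2$, and $G\le2|\cB|$.

Let $K=RD$. The density $g$ is a shift mixture over $K$. Its centers cover $K$ with radius $r=1+R\sqrt{2\eps}$, and each has weight at least $1/((R+1)|\cB|)$. Thus both $e^{\Lambda(K)}$ and $V_{\mathrm{SI}}(K,g)$ are at most $(R+1)|\cB|e^{r^2}$. By Theorem~\ref{thm:transfer}, the number $V_K=V_{\mathrm{all}}(K,g)$ satisfies
\begin{align}\label{eq:VK}
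\log V_K\le C(\log|\cB|+\eps\lambda+\log\lambda).
\end{align}

Consider the norm $\|f\|_g=(\int f^2\varphi_d^2/g)^{1/2}$. Let $E$ be a Borel upper set with $\gamma(E)\ge p$, and put $u=-R\dist(\cdot,E)$. This function is $R$-Lipschitz and nondecreasing along every direction of $\cC$. Its gradient therefore lies in $\cC^*\cap RB=K$ wherever it exists. Since $\I_E\le e^u$, Lemma~\ref{lem:nbhd} gives
\[
\|\I_E\|_g\le\|e^u\|_g\le\sqrt{V_K}\,\E(e^{u(X)})\le2G^\kappa\sqrt{V_K}\,\gamma(E).
\]

Now let $\Psi$ be as in the theorem. Fix a half-space $H=\{x:\beta\T x>t_0\}$ with $\beta\in\mathcal{P}$ and $\gamma(H)=p$. Each $E_t=\{\Psi>t\}\cup H$ is an upper set with $p\le\gamma(E_t)\le\gamma(\Psi>t)+p$, and $\Psi\le\int_0^1\I_{E_t}\,\rd t$. By Minkowski's inequality,
\[
\|\Psi\|_g\le2G^\kappa\sqrt{V_K}\,(\mu+p)\le4G^\kappa\sqrt{V_K}\,\mu.
\]
Hence $V(\Psi,g)\le16(2|\cB|)^{2\kappa}V_K$, and \eqref{eq:VK} gives \eqref{eq:mono}. For \eqref{eq:mono2}, use $M=1$ and a smallest $\eps$-cover with $\log N_\Sigma(\eps)+\eps\lambda\le\Lambda(\Sigma,p)+1$.
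\end{proof}

The lower bounds use the standard device of hiding one of many disjoint modifications of a function. Taking maxima and minima keeps these modifications inside our classes.

\begin{lemma}\label{lem:plant}
Let $S_0,\dots,S_m$, $m\ge1$, be real functions of the input, and let $\chi\ge0$ be nondecreasing. Suppose that for some $0<q<\infty$,
\[
\E(\chi(S_j))=q\ \text{ for all }j,\qquad\E(\chi(\min(S_i,S_j)))\le\frac{q}{10m^2}\ \text{ for }i\ne j.
\]
Put $S^{(0)}=\max(S_0,\max_{i<j}\min(S_i,S_j))$, and $S^{(j)}=\max(S^{(0)},S_j)$ for $j\ge1$. Then each $\mu_j=\E(\chi(S^{(j)}))$ is at least $q$. An algorithm that evaluates the unknown function $S^{(j)}$ and succeeds for $\mu_j$, for each $j=0,\dots,m$, needs $n\ge m/2$.
\end{lemma}

\begin{proof}
There are at most $m^2$ pairs, so $q\le\mu_0\le1.1q$. For $j\ge1$ we have $\mu_j\ge\E(\max(\chi(S_0),\chi(S_j)))\ge1.9q$. An accurate estimate of $\mu_0$ is at most $1.375q$, whereas an accurate estimate of $\mu_j$ is at least $1.425q$.

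The function $S^{(j)}$ differs from $S^{(0)}$ only where $S_j$ is strictly larger than all other $S_i$. These sets are disjoint. So for some $j\ge1$, the run on $S^{(0)}$ evaluates a point of $\{S^{(j)}\ne S^{(0)}\}$ with probability at most $n/m$. If it does not, the run on $S^{(j)}$ with the same random numbers is identical. That run therefore fails with probability at least $3/4-n/m$, which forces $n\ge m/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For \eqref{eq:lowK}, let $\Lambda=\Lambda(K)$ and $m=\lfloor e^{\Lambda/32}/4\rfloor$. We may assume $m\ge1$. Take $m+1$ of the points in \eqref{eq:pack}, and put $S_j=\log\Psi_{\theta_j}$ and $\chi=\exp$. Then $q=1$ and
\[
\E\big(e^{\min(S_i,S_j)}\big)\le\E\big(e^{(S_i+S_j)/2}\big)=e^{-|\theta_i-\theta_j|^2/8}\le e^{-\Lambda/16}\le\frac1{10m^2}.
\]
The functions $S^{(j)}$ are continuous and piecewise affine with gradients in $K$, so $e^{S^{(j)}}\in\cG(K)$. Lemma~\ref{lem:plant} gives \eqref{eq:lowK}.

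For the first bound in \eqref{eq:lowS}, let $\Lambda=\Lambda(\Sigma,p)$ and $m=\lfloor e^{\Lambda/16}/4\rfloor$, and again assume $m\ge1$. Since $N_\Sigma(2)=1$, the number $\eps=\Lambda/(2\lambda)$ is at most one. By \eqref{eq:Lambda}, $\log N_\Sigma(\eps)\ge\Lambda/2$. A maximal family of positive indices with pairwise correlations below $1-\eps$ is an $\eps$-cover. Hence there are $m+1$ such indices $w_j\T Y$.

Put $S_j(y)=w_j\T y-\sqrt\lambda$ and $\chi=\I_{(0,\infty)}$. Then $q=\bar\Phi(\sqrt\lambda)\ge p$, because $\bar\Phi(t)\ge t\varphi(t)/(1+t^2)\ge e^{-t^2}$ for $t\ge2$. The sum of two of the indices has variance at most $4-2\eps$, and $e^{t^2/2}\bar\Phi(t)$ is decreasing. Therefore
\[
\P(S_i>0,\,S_j>0)\le\bar\Phi\Big(\sqrt{\lambda/(1-\eps/2)}\Big)\le qe^{-\lambda\eps/4}=qe^{-\Lambda/8}\le\frac q{10m^2}.
\]
The $S^{(j)}$ are continuous and nondecreasing on $\IR^h$, so Lemma~\ref{lem:plant} applies.

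For the second bound in \eqref{eq:lowS}, put $M_0=\min(M/2,1/p)$. We may assume that $M_0$ exceeds a large absolute constant. By the definition of $M$ and scaling, there are $0\le v\le w$ such that $T=v\T Y$ has standard deviation $M_0$ and $\xi=w\T Y$ has standard deviation at most one. Let $s=3\sqrt{\log M_0}$, so that $\P(|\xi|\ge s)\le M_0^{-9/2}$. Put $m=\lfloor M_0/(5s)\rfloor$, $t_j=5sj$ and
\[
S_j=\min(T-t_j,\ \xi-T+t_j)+s_j,\qquad j=0,\dots,m.
\]
These are continuous nondecreasing functions of $Y$, since $\xi-T=(w-v)\T Y$. For the value $s_j=2s$, we have
\[
\P(S_j>0)\ge\P(|T-t_j|<s)-M_0^{-9/2}\ge2s\varphi(2)/M_0-M_0^{-9/2}\ge1/M_0.
\]
As $S_j$ has a continuous distribution, we can choose $s_j\le2s$ such that $\P(S_j>0)=q=1/M_0\ge p$. If $i<j$ and both $S_i$ and $S_j$ are positive, then $\xi>t_j-t_i-4s\ge s$. This has probability at most $M_0^{-9/2}\le q/(10m^2)$. Lemma~\ref{lem:plant} gives $n^*(\Sigma,p)\ge m/2\ge c\sqrt{M_0}$.
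\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Write $\Lambda=\Lambda(\Sigma,p)$. We have $n^*\le\lceil64\bar V\rceil$ by Chebyshev's inequality, and $e^{\Lambda/16}\le8n^*+4$ by \eqref{eq:lowS}. Together with \eqref{eq:mono2}, this proves the first part.

For the second part, \eqref{eq:lowS} shows that $\Lambda$ and $\log\min(M,1/p)$ are at most $C\log(n^*+2)$. If $M\le1/p$, apply \eqref{eq:mono}. Otherwise use $\bar V\le(R+1)/p$ from Remark~\ref{rem:mono}.

For the third part, the same bounds show that (a) and (b) are each equivalent to $\Lambda=o(\lambda)$. Since $N_\Sigma$ is nonincreasing, every $\delta>0$ satisfies
\begin{align}\label{eq:sandwich}
\min\{\log N_\Sigma(\delta),\ \delta\lambda\}\le\Lambda\le\log N_\Sigma(\delta)+\delta\lambda.
\end{align}
Hence $\Lambda=o(\lambda)$ is equivalent to (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bm}]
Here $\mathcal{P}$ is the set of unit vectors with $\beta_1\ge\dots\ge\beta_h\ge0$. Put $\delta=(\log h/\lambda)^{1/3}\in[h^{-1/3},1]$, so that $\delta^2\lambda=\delta^{-1}\log h=\lambda^{1/3}(\log h)^{2/3}$. We write $\asymp$ for equality up to absolute constant factors.

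\emph{Upper bound.} Split $\{1,\dots,h\}$ into $J\asymp\log h$ blocks, the $k$th of which consists of the indices in $[2^k,2^{k+1})$. Put $v_k=2^{k/2}\beta_{2^k}$. Monotonicity gives $\sum_kv_k^2\le2$. Round each $v_k$ up to a multiple $\bar v_k$ of $J^{-1/2}$. Then $\sum_k\bar v_k^2\le6$, so the nonnegative integers $\sqrt J\bar v_k$ sum to at most $6J$. There are thus at most $2^{7J}$ possible vectors $\bar v$.

On block $k$, the vector $\beta$ is monotone with values in $[0,2^{-k/2}\bar v_k]$. For any probability measure on $\IR$, the monotone functions into $[0,1]$ can be covered by $e^{C/\delta}$ balls of radius $\delta$ in $L^2$ \citep[Theorem~2.7.5]{VW96}. Given $\bar v$, block $k$ can therefore be approximated within Euclidean distance $\delta\bar v_k$ using $e^{C/\delta}$ vectors. Altogether, $\mathcal{P}$ is covered by $e^{CJ/\delta}$ balls of radius $\sqrt6\delta$. Moving the centers into $\mathcal{P}$ at most doubles the radius. Thus $\log N_\Sigma(12\delta^2)\le C\delta^{-1}\log h$, and \eqref{eq:sandwich} gives the upper bound.

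\emph{Lower bound.} Let $t_l=\sqrt h(1+\delta)^l$, and let $n\asymp\delta^{-1}\log h$ be the largest integer with $t_n\le h$. For $1\le l\le n$, the set $I_l$ of integers in $(t_{l-1},t_l]$ has size $\asymp\delta t_l$, because $\delta\sqrt h\ge h^{1/6}$. For $\sigma\in\{0,1\}^n$, define $v^\sigma\in\IR^h$ by
\[
v^\sigma_i=t_0^{-1/2}\ \ (i\le t_0),\qquad v^\sigma_i=t_{l-\sigma_l}^{-1/2}\ \ (i\in I_l),\qquad v_i^\sigma=0\ \ (i>t_n).
\]
These vectors are nonnegative and nonincreasing. Their norms are $\asymp\sqrt{\log h}$, and the ratio of any two norms is at most $\sqrt{1+\delta}$.

By the Gilbert--Varshamov bound, there are at least $e^{n/8}$ words $\sigma$ that differ pairwise in at least $n/4$ places. Each such place contributes $\asymp\delta^3$ to the squared distance. So the corresponding vectors are at distance at least $\Delta=c\delta\sqrt{\log h}$ from each other. Their norms lie in an interval of length at most $C\Delta$. Hence a fixed fraction of them have norms within $\Delta/2$ of each other, and after normalization these are $c\delta$-separated. It follows that $\log N_\Sigma(c\delta^2)\ge n/8-C\ge c\delta^{-1}\log h$ for large $h$. Now apply \eqref{eq:sandwich}.

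The last assertion follows from \eqref{eq:mono2}, \eqref{eq:lowS} and $n^*\le\lceil64\bar V\rceil$, since $\log\lambda\le C\lambda^{1/3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:credit}]
We use Maurey's sampling argument \citep{Pi81}. Every $\beta\in\mathcal{P}$ equals $v/|v|$ for a convex combination $v$ of the rows of $A$. These rows are unit vectors, and $|v|^2\ge\rho$. Sampling $m$ rows independently with the convex weights shows that some average $\hat v$ of $m$ rows has $|v-\hat v|^2\le1/m$. The angle $\alpha$ between $v$ and $\hat v$ is at most $\pi/2$, so $1-\cos\alpha\le\sin^2\alpha\le1/(\rho m)$. This proves the covering claim.

It follows that $\Lambda(\Sigma,p)\le m\log h+\lambda/(\rho m)$. If $\log h\le\lambda$, take $m=\lceil\sqrt{\lambda/(\rho\log h)}\,\rceil$. Otherwise use $N_\Sigma(1)=1$, which gives $\Lambda(\Sigma,p)\le\lambda\le\sqrt{\lambda\log h}$.
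\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:t}]
Let $\Psi_u=\Psi(F_W^{\leftarrow}(1-u),\cdot)$, $m(u)=\E(\Psi_u(X))$ and $\mu=\int_0^1m(u)\,\rd u$. The function $\max(\Psi_u,p)$ is increasing, with mean between $p$ and $m(u)+p$. Hence $\int\Psi_u^2\varphi_d^2/g\le\bar V(m(u)+p)^2$.

Since $m$ is nonincreasing, $um(u)\le\mu$. Together with $m\le1$ and $p\le\mu$, this gives $(m(u)+p)\max(u,p)\le2\mu$. The second moment is therefore at most
\[
(1+\lambda)\bar V\int_0^1(m(u)+p)^2\max(u,p)\;\rd u\le2(1+\lambda)\bar V\mu(\mu+p)\le4(1+\lambda)\bar V\mu^2.\qedhere
\]
\end{proof}

\end{document}
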